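# One Potential for Provider Survival: A Short Proof and a Correction of the SE-RW-UCB Regret Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zheng, Rong, Yan, Wu, and Chen (MobiHoc 2026) study a platform that learns the quality of its providers while they may leave for good. Their main theorem asserts that, with high probability, their algorithm SE-RW-UCB retains every oracle-viable provider and satisfies an ecosystem regret bound. We prove the survival assertion at full strength, with the same constants and a smaller failure probability. The proof tracks one bounded potential through both phases of the algorithm and needs no ruin lemma, optional stopping, or concentration inequality. The regret inequality is false as printed: we give a two-provider instance that meets its hypotheses and violates it by an amount linear in the horizon. We prove in a few lines that it holds once conditional regret is measured in welfare. It also holds for the original conditional regret after a change of units and the addition of one explicit term.

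**CCS Concepts:** • Theory of computation → Online learning algorithms; Algorithmic mechanism design.

**Keywords:** provider retention, contextual bandits, ecosystem regret, drift analysis, potential functions

## 1 Introduction

A platform that shares revenue with its providers can lose them while it is still learning which ones are good. Liu et al. [8] model this risk by letting each provider quit with a probability that decreases in its accumulated wealth. Their algorithm first pays out all revenue and explores uniformly. It then ranks providers by an optimistic, retention-weighted score and keeps the revenue share above a learned floor. Their main result, Theorem 3.6, states that the providers an oracle would keep all survive, and it bounds the welfare lost relative to that oracle.

The first challenge in proving it is that wealth drifts at different rates in the two phases. The argument in [8] treats the phases separately. It derives a ruin lemma from Hoeffding's lemma and optional stopping, and applies it to Phase 1. It then builds a wealth buffer with Azuma–Hoeffding and applies the ruin lemma again to an auxiliary process. Each phase also needs union bounds over rounds and providers.

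The second challenge is that the Phase-2 drift is guaranteed only on a confidence event that depends on the whole future. Conditioning on that event, as is done in [8], can change the conditional means that a martingale argument needs.

The third challenge is that the algorithm ranks by a score that includes a retention bonus, whereas ecosystem regret counts only welfare. The last step of the proof in [8] passes from one to the other without justification, and this step fails.

We handle the first two challenges with one potential that is never restarted, and the third with an exact identity. The results are these:

- **A short proof of survival.** Theorem 3.1 gives the survival assertion of [8, Theorem 3.6] from a one-round inequality. The subsidy-phase result [8, Theorem 3.5] is no longer an ingredient, and it follows from the same computation (Corollary 3.2).
- **A corrected regret bound.** Theorem 3.1 also gives two valid forms of the regret inequality. Both keep the original subsidy and contract terms.
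- **A counterexample to the printed bound.** Proposition 4.1 shows that a correction is unavoidable. The printed inequality is the one part of the theorem that we do not recover verbatim.

## 2 Model and Problem Formulation

The model and algorithm are those of [8].

### 2.1 System Model

Each round brings $N$ requests, whose types $u$ are drawn independently from a distribution $\rho$ on a finite set. Serving type $u$ with provider $i\in\mathcal I$ has matching score $s_{ui}\in[0,1]$ and mean revenue $R_{ui}=\langle\theta_i^*,\mathbf x_u\rangle\ge0$. Provider $i$ pays a cost $c_i=c_{\rm base}+\gamma\|\theta_i^*\|_2\ge0$ per round. The platform chooses a stochastic assignment matrix $\pi$ and a revenue share $r\in[r_{\min},1]\subseteq[0,1]$. Write

$$G_i(\pi)=N\sum_u\rho_u\pi_{ui}R_{ui},\qquad G_{\max}=\max_\pi\sum_iG_i(\pi),\qquad \tilde G_{\max}=\max_{i,\pi}G_i(\pi).$$

### 2.2 Retention and Welfare

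*Departures.* Let $\mathcal F_t$ be the history through round $t$, including that round's departures. Round $t$ uses an active set $\mathcal I_t$, an assignment $\pi_t$ supported on $\mathcal I_t$, and a share $r_{t-1}$. All three are $\mathcal F_{t-1}$-measurable, and $\mathcal I_1=\mathcal I$.

Provider $i$'s realized revenue $G_{i,t}$ has conditional mean $G_i(\pi_t)$ and satisfies $|G_{i,t}|\le G_{\max,\rm batch}$. Its wealth evolves as

$$W_{i,t}=W_{i,t-1}+X_{i,t},\qquad X_{i,t}=r_{t-1}G_{i,t}-c_i .$$

Thus $|X_{i,t}|\le b\triangleq G_{\max,\rm batch}+\max_ic_i$. Given everything up to this update, an active provider leaves permanently with probability

$$1-\sigma(W_{i,t})\le e^{-\kappa W_{i,t}},\qquad\text{where }\sigma(z)=(1+e^{-\kappa z})^{-1}. \tag{1}$$

*Welfare and the oracle.* For weights $\Lambda_1,\Lambda_2>0$, put $v_{ui}(r)=(1-r)R_{ui}+\Lambda_1s_{ui}$ and

$$\mathcal W(r,\pi)=\sum_{u,i}\rho_u\pi_{ui}v_{ui}(r),\qquad \mathcal J(r,\pi)=\mathcal W(r,\pi)+\Lambda_2\sum_i\sigma(rG_i(\pi)-c_i).$$

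The oracle policy $(r^*,\pi^*)$ maximizes $\mathcal J$ and retains a nonempty set $\mathcal I^*$ of viable providers. Only these providers count toward its welfare. We therefore set $\pi^*_{ui}=0$ for $i\notin\mathcal I^*$, so each row of $\pi^*$ sums to at most one.

### 2.3 The Algorithm and Its Regret

*SE-RW-UCB.* Let $m=T_{\rm sub}<T$, and set $r_0=\dots=r_m=1$. In rounds $t\le m$, requests go to uniformly random active providers. In rounds $t>m$, type $u$ goes to an active provider $i_t(u)$ maximizing

$$s_{ui}+\frac{\Omega_{t,i}}{\Lambda_1}\Big(\mathbf x_u^\top\hat\theta_{i,t-1}+\beta_t\|\mathbf x_u\|_{V_{i,t-1}^{-1}}\Big),\qquad \Omega_{t,i}=1-r_{t-1}+Nr_{t-1}\hat\mu_{i,t}. \tag{2}$$

Here $\hat\theta$, $V$, and $\beta$ are the ridge estimate, design matrix, and confidence radius of OFUL [1]. The urgency weight is $\hat\mu_{i,t}=\Lambda_2\sigma'(r_{t-1}\bar G_{i,t-1}-\hat c_{i,t-1})$, with $\bar G$ the average past revenue and $\hat c$ the plug-in cost. After each such round, the share takes a step along $\sum_iG_{i,t}(\hat\mu_{i,t}-1/N)$ and is projected onto $[\hat r_{\rm safe},1]$. The floor $\hat r_{\rm safe}$ is fixed at the end of Phase 1.

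*Regret.* The ecosystem regret is

$$R_{\rm eco}(T)=\sum_{t=1}^T\big[\mathcal W(r^*,\pi^*)-\mathcal W(r_{t-1},\pi_t)\big].$$

With $Z_{t,ui}=s_{ui}+\Omega_{t,i}R_{ui}/\Lambda_1$, the conditional regret is

$$R(T)=\sum_{t=m+1}^T\sum_u\rho_u\Big(\max_{i\in\mathcal I_t}Z_{t,ui}-Z_{t,u\,i_t(u)}\Big). \tag{3}$$

The request index is suppressed in [8, (22)]. We average over it, as $\mathcal W$ does.

## 3 Survival and Regret Guarantees

### 3.1 Hypotheses

Fix $\delta\in(0,1)$ and $\delta_{\min},\varepsilon>0$. Set $n=|\mathcal I^*|$, $\alpha=\delta/(4n)$, $L=\log(16/\alpha)$, and

$$w_1=\frac1\kappa\log\frac{16m}{\alpha},\qquad w_2=\frac1\kappa\log\frac{T-m}{\alpha},\qquad B^*=w_2+\frac{2b^2}{\delta_{\min}}\log\frac1\alpha .$$

Let $\mathcal E$ be the event that $\|\hat\theta_{i,t}-\theta_i^*\|_2\le\varepsilon$ for all $m\le t\le T$ and $i\in\mathcal I_t$. Let $\Pi_c(\varepsilon)$ be the set of assignments that are greedy for their own urgency-adjusted scores at some parameter within $\varepsilon$ of $\theta^*$. Define

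$$G_i^{\min}=\inf_{\pi\in\Pi_c(\varepsilon)}G_i(\pi),\qquad r_{\rm safe}=\max_{i\in\mathcal I^*}\frac{c_i+2\delta_{\min}}{G_i^{\min}} .$$

We use the following hypotheses of [8, Theorem 3.6].

**(H1) Subsidy phase.** Each $i\in\mathcal I^*$ has a $\Delta_i>0$ such that $\mathbb E[X_{i,t}\mid\mathcal F_{t-1}]\ge\Delta_i$ whenever $t\le m$ and $\mathcal I^*\subseteq\mathcal I_t$. Moreover,

$$W_{i,0}\ge w_1+\frac{b^2L}{\Delta_i},\qquad m\ge\max\Big\{\frac{2(B^*-W_{i,0})_+}{\Delta_i},\ \frac{32b^2L}{\Delta_i^2}\Big\}. \tag{4}$$

**(H2) Safe floor.** On $\mathcal E$, we have $G_i(\pi_t)\ge G_i^{\min}>0$ for all $i\in\mathcal I^*$ whenever $t>m$ and $\mathcal I^*\subseteq\mathcal I_t$. Also on $\mathcal E$, we have $|\hat r_{\rm safe}-r_{\rm safe}|\le C_{\rm safe}\varepsilon$, where $C_{\rm safe}\varepsilon\tilde G_{\max}\le\delta_{\min}/2$ and $r_{\rm safe}+C_{\rm safe}\varepsilon<r^*$.

**(H3) Confidence.** $\mathbb P(\mathcal E)\ge1-\delta/4$.

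*Relation to the original setup.* In [8], the revenue bound in (H2) comes from the inclusion $\pi_t\in\Pi_c(\varepsilon)$. Two margin conditions on the oracle, numbered (i) and (iv), are also assumed there. We do not need them.

The drift and revenue conditions are written in [8] without the qualifier $\mathcal I^*\subseteq\mathcal I_t$. Adding it only weakens the hypotheses, and some such qualifier must be intended. A departed provider earns nothing, so an unqualified bound would assume survival outright. Since departure after round 1 has positive probability, no instance could satisfy the unqualified drift bound.

### 3.2 Main Result

Let $R_{\mathcal W}(T)$ be the conditional regret in welfare, obtained from (3) by replacing $Z_{t,ui}$ with $v_{ui}(r_{t-1})$. Define the *retention transfer*

$$U(T)=\sum_{t=m+1}^Tr_{t-1}\sum_{i\in\mathcal I_t}\hat\mu_{i,t}\big(G_i(\pi_t)-G_i(\pi^*)\big).$$

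**Theorem 3.1 (Survival and ecosystem regret).** *Assume (H1)–(H3). With probability at least $1-\frac{25}{32}\delta$, no provider in $\mathcal I^*$ leaves in rounds $1,\dots,T$, and*

$$R_{\rm eco}(T)\le m|\mathcal I|V_{\max}+\min\big\{R_{\mathcal W}(T),\ \Lambda_1R(T)+U(T)\big\}+\frac{G_{\max}}N\sum_{t=m+1}^T|r_{t-1}-r^*|, \tag{5}$$

*where $V_{\max}$ bounds the welfare that one provider contributes in one round.*

The proof is in Appendix A.1. It gives each provider two exponential terms. One guards the wealth level $w_1$ during Phase 1. The other guards a level that rises to $w_2$ during Phase 1 and then stays there, which replaces the separate buffer argument. The potential is the sum of these terms, capped at one and set to one after a departure from $\mathcal I^*$.

The bound printed in [8, (21)] is (5) with $R(T)$ as the middle term. It is therefore correct if conditional regret is measured in welfare. It is also correct as written whenever $\Lambda_1\le1$ and $U(T)\le0$. The square-root bound on $R(T)$ in [8] does not cover $R_{\mathcal W}(T)$ or $U(T)$, and Section 4 shows that both can be linear in $T$.

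**Corollary 3.2 (Subsidy phase; [8, Theorem 3.5]).** *Fix a provider $i$ and a target $B_i\ge0$. Suppose that $|X_{i,t}|\le b$ and $\mathbb E[X_{i,t}\mid\mathcal F_{t-1}]\ge\Delta_i>0$ while $i$ is active in Phase 1. Suppose also that (4) holds with $\alpha=\delta$ and with $B_i$ in place of $B^*$. Then, with probability at least $1-\frac3{16}\delta$, provider $i$ survives Phase 1 and $W_{i,m}\ge B_i$.*

The proof is in Appendix A.2.

## 4 A Counterexample to the Printed Bound

**Proposition 4.1 (Linear ecosystem regret with zero conditional regret).** *Let $\delta\in(0,1/2)$, $m=\lceil800\log(64/\delta)\rceil$, and $T>801m$. There is an instance with two providers, $\Lambda_1=1$, and $V_{\max}=2$ that satisfies (H1)–(H3) and conditions (i)–(v) of [8, Theorem 3.6]. On this instance, with probability at least $1-\delta$,*

$$R(T)=0,\qquad r_t=r^*\ \text{ for all }t,\qquad R_{\rm eco}(T)\ge\frac{T-m}{200}>m|\mathcal I|V_{\max}.$$

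The instance is given in Appendix A.3. The oracle sends all traffic to provider 1. Uniform exploration, however, leaves provider 2 at its break-even point, where its urgency is largest. The algorithm then gives provider 2 one of the two request types, which keeps it at that point. Every later assignment has the highest score and still loses a fixed amount of welfare.

The score gap is zero for every type in every Phase-2 round. Hence the conclusion does not depend on how (3) aggregates requests, and no constant in front of $R(T)$ repairs the printed bound.

## 5 Related Work

Recommendation with providers who may leave is studied by Mladenov et al. [9], Ben-Porat and Torkan [2], and Huttenlocher et al. [5]. Zhu et al. [11] learn contracts and recommendations jointly. The closest work is [8], which contains the only earlier proof of the survival assertion that we know. We take from it the thresholds $w_1,w_2$, the derivation of positive drift from the contract floor, and the split of regret into subsidy, assignment, and contract terms.

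The probabilistic ideas are classical. Exponential potentials go back to Lundberg's ruin bound and underlie Hajek's drift analysis [4]. Bounding a finite-horizon failure probability by a potential whose mean grows slowly is Kushner's method [7], used for barrier certificates in [6, 10]. Wealth-dependent exit appears in the Omega model of risk theory [3]. What we add is the particular two-phase potential, the corrected inequality, and the counterexample. Our proofs invoke no result from these works.

## 6 Conclusion

Survival under SE-RW-UCB follows from a one-round inequality for a single potential. Small regret in the retention-weighted score does not imply small ecosystem regret under the stated hypotheses. A sublinear welfare guarantee needs a further assumption, or a change to the algorithm, that controls the retention transfer.

## A Deferred Proofs

### A.1 Proof of Theorem 3.1

PROOF. For $i\in\mathcal I^*$, let $\lambda_i=\Delta_i/b^2$ and $\nu_i=\min\{\Delta_i/4,\ \delta_{\min}/2\}/b^2$. Both are at most $1/b$, because $\Delta_i\le b$. Define

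$$Y_{i,t}=\mathbf 1[t\le m]\,e^{-\lambda_i(W_{i,t}-w_1)}+e^{-\nu_i\left(W_{i,t}-w_2+\frac34\Delta_i(m-t)_+\right)},$$

$$\Phi_t=\begin{cases}\min\{1,\sum_{i\in\mathcal I^*}Y_{i,t}\}&\text{if }\mathcal I^*\subseteq\mathcal I_{t+1},\\[2pt] 1&\text{otherwise.}\end{cases}$$

*Part 1: initial value.* By (4), the first term of $Y_{i,0}$ is at most $e^{-L}=\alpha/16$. The second is at most $\alpha$, because

$$W_{i,0}-w_2+\tfrac34\Delta_im\ \ge\ B^*-w_2+\tfrac14\Delta_im\ \ge\ \Big(\frac{2b^2}{\delta_{\min}}+\frac{8b^2}{\Delta_i}\Big)\log\frac1\alpha\ \ge\ \frac1{\nu_i}\log\frac1\alpha .$$

Hence $\Phi_0\le\frac{17}{16}n\alpha$.

*Part 2: one round.* Let $A_t$ be the event that $\mathbb E[X_{i,s}\mid\mathcal F_{s-1}]\ge\delta_{\min}/2$ for all $i\in\mathcal I^*$ and all $s\in(m,t]$ with $\mathcal I^*\subseteq\mathcal I_s$. These events decrease in $t$, and $A_t\in\mathcal F_{t-1}$. They contain $\mathcal E$, since on $\mathcal E$ hypothesis (H2) gives, for such $i$ and $s$,

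$$r_{s-1}G_i(\pi_s)-c_i\ge(r_{\rm safe}-C_{\rm safe}\varepsilon)G_i^{\min}-c_i\ge\tfrac32\delta_{\min}.$$

Work on the event $A_t\cap\{\Phi_{t-1}<1\}\in\mathcal F_{t-1}$, where $\mathcal I^*\subseteq\mathcal I_t$ and $\Phi_{t-1}=\sum_iY_{i,t-1}$. We have $e^{-x}\le1-x+x^2$ for $|x|\le1$. So if $X_{i,t}$ has conditional mean at least $a$ and $0\le\tau\le1/b$, then

$$\mathbb E[e^{-\tau X_{i,t}}\mid\mathcal F_{t-1}]\le1-\tau a+\tau^2b^2\le e^{-\tau(a-\tau b^2)}.$$

For $t\le m$, take $a=\Delta_i$. The right side is $1$ at $\tau=\lambda_i$ and at most $e^{-3\nu_i\Delta_i/4}$ at $\tau=\nu_i$. For $t>m$, take $a=\delta_{\min}/2$, and it is at most $1$ at $\tau=\nu_i$. In both phases, therefore,

$$\mathbb E[Y_{i,t}\mid\mathcal F_{t-1}]\le Y_{i,t-1}. \tag{6}$$

Next,

$$\Phi_t\le\sum_{i\in\mathcal I^*}\Big(Y_{i,t}+\mathbf 1[\,Y_{i,t}<1\text{ and }i\text{ leaves in round }t\,]\Big), \tag{7}$$

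because a provider that leaves contributes at least $1$ to the sum. If $Y_{i,t}<1$, then $W_{i,t}>w_1$ when $t\le m$, and $W_{i,t}>w_2$ when $t>m$. By (1), each indicator in (7) has conditional mean at most

$$\zeta_t=\begin{cases}\alpha/(16m)&t\le m,\\ \alpha/(T-m)&t>m.\end{cases}$$

Together, (6) and (7) give $\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le\Phi_{t-1}+n\zeta_t$. This is trivial when $\Phi_{t-1}=1$, so it holds on all of $A_t$. Since $A_t\subseteq A_{t-1}$,

$$\mathbb E[\Phi_t\mathbf 1_{A_t}]\le\mathbb E[\Phi_{t-1}\mathbf 1_{A_{t-1}}]+n\zeta_t. \tag{8}$$

Summing (8) over $t$ and using $\sum_t\zeta_t=\frac{17}{16}\alpha$ gives

$$\mathbb P(\mathcal I^*\not\subseteq\mathcal I_{T+1})\le\mathbb E[\Phi_T\mathbf 1_{A_T}]+\mathbb P(\mathcal E^c)\le\frac{17}8n\alpha+\frac\delta4=\frac{25}{32}\delta .$$

*Part 3: regret.* Suppose all of $\mathcal I^*$ survives. Welfare is nonnegative, so each round $t\le m$ costs at most $|\mathcal I|V_{\max}$. For $t>m$, write $r=r_{t-1}$. Then

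$$\mathcal W(r^*,\pi^*)-\mathcal W(r,\pi^*)=\frac{r-r^*}N\sum_iG_i(\pi^*)\le\frac{G_{\max}}N|r-r^*|.$$

Since $v_{ui}(r)=\Lambda_1Z_{t,ui}-Nr\hat\mu_{i,t}R_{ui}$, the rest of the round's regret is

$$\begin{aligned}\mathcal W(r,\pi^*)-\mathcal W(r,\pi_t)&=\sum_{u,i}\rho_u(\pi^*_{ui}-\pi_{t,ui})\,v_{ui}(r)\\&=\Lambda_1\sum_{u,i}\rho_u(\pi^*_{ui}-\pi_{t,ui})Z_{t,ui}+r\sum_i\hat\mu_{i,t}\big(G_i(\pi_t)-G_i(\pi^*)\big).\end{aligned}$$

Each row of $\pi^*$ is supported on $\mathcal I_t$ and sums to at most one, and $v,Z\ge0$. So a $\pi^*$-weighted row sum of $v$ or $Z$ is at most the maximum over $\mathcal I_t$. Summed over $t>m$, the first line is thus at most $R_{\mathcal W}(T)$, and the second is at most $\Lambda_1R(T)+U(T)$. This proves (5). $\square$

### A.2 Proof of Corollary 3.2

PROOF. Use the same potential with $\mathcal I^*=\{i\}$, $\alpha=\delta$, $w_2=B_i$, and $\nu_i=\Delta_i/(4b^2)$. By (4),

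$$W_{i,0}-B_i+\tfrac34\Delta_im\ge\tfrac14\Delta_im\ge2L/\nu_i,$$

so $\Phi_0\le e^{-L}+e^{-2L}\le\delta/8$. For $t\le m$, the event $A_t$ is the whole space, and summing (8) gives $\mathbb E\Phi_m\le3\delta/16$. Finally, $\Phi_m=1$ if $i$ has left or if $W_{i,m}\le B_i$. $\square$

### A.3 Proof of Proposition 4.1

PROOF. *Part 1: the instance.* Let $\ell(z)=(1+e^{-z})^{-1}$, $\Lambda_1=1$, $\Lambda_2=1/100$, and $r_{\min}=1/10$. Fix $0<h<\Lambda_2\ell'(12)$ and $0<\varepsilon\le h$. Set $\kappa=1/(hN)$, $\gamma=0$, and $c_1=c_2=4/\kappa$. We will take $N$ large with $h,\varepsilon,m,T$ fixed.

There are two equally likely types, whose contexts are the standard basis of $\mathbb R^2$. Rewards are noiseless, with the following values.

| | $s_{1i}$ | $s_{2i}$ | $R_{1i}=R_{2i}$ |
|---|---|---|---|
| Provider 1 | $1$ | $1$ | $16h$ |
| Provider 2 | $0$ | $1-\Lambda_2$ | $8h$ |

The provider embeddings and valuations in [8] are free parameters and can be chosen to give this table. We may take $V_{\max}=2$ and $b=20/\kappa$. Set $\delta_{\min}=1/\kappa$ and $\alpha=\delta/4$, and give both providers initial wealth $\max\{B^*,\,w_1+100L/\kappa\}$.

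The algorithm uses ridge parameter $1$ and any positive step sizes, and it breaks ties toward provider 1. With no noise, the OFUL radius is the parameter norm bound, $\beta_t=16\sqrt2h<23h$. The floor estimator is left open in [8], and we let it return $3/4$, which Part 3 shows is exact.

*Part 2: the oracle and the contract.* Let $p_u=\pi_{u2}$ and $P=p_1+p_2$. Then $\kappa G_1(\pi)=16-8P$ and $\kappa G_2(\pi)=4P$. For every share $r$ and every possible revenue $G\in[0,16/\kappa]$,

$$N\Lambda_2\sigma'(rG-c_i)=\frac{\Lambda_2}h\,\ell'(\kappa rG-4)\ge\frac{\Lambda_2}h\,\ell'(12)>1.$$

Hence $\partial_r\mathcal J=\sum_iG_i\big(\Lambda_2\sigma'(rG_i-c_i)-1/N\big)>0$, and every contract step of the algorithm is nonnegative. So $r^*=1$ and $r_t=1$ for all $t$.

Let $\pi^0$ send everything to provider 1. The function $\ell$ is increasing, $\frac14$-Lipschitz, and convex on $[-4,0]$. Therefore

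$$\begin{aligned}\mathcal J(1,\pi)-\mathcal J(1,\pi^0)&\le-\tfrac12p_1-\tfrac12\Lambda_2p_2+\Lambda_2\big[\ell(4P-4)-\ell(-4)\big]\\&\le-\tfrac12p_1-\tfrac12\Lambda_2p_2+\Lambda_2\big[p_1+p_2\big(\tfrac12-\ell(-4)\big)\big],\end{aligned}$$

which is negative unless $p_1=p_2=0$. Thus $\pi^*=\pi^0$, $\mathcal I^*=\{1\}$, and the oracle's welfare is $1$.

*Part 3: the hypotheses.* The oracle margins $r^*G_i(\pi^*)-c_i$ are $12/\kappa$ and $-4/\kappa$. Condition (i) of [8] asks that the first be at least $3\delta_{\min}$, and (iv) asks that both be bounded away from zero with these signs. Both hold. While provider 1 is active, its Phase-1 drift is at least $\Delta_1=4/\kappa$. Since $b^2/\Delta_1=100/\kappa$ and $32b^2/\Delta_1^2=800$, (H1) holds.

At $r=1$, the true scores with urgency evaluated at $\pi$ are

$$Z_{u1}(\pi)=1+16\Lambda_2\ell'(12-8P),\qquad Z_{u2}(\pi)=s_{u2}+8\Lambda_2\ell'(4P-4).$$

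Let $\pi^\circ$ send type 1 to provider 1 and type 2 to provider 2. Since $\ell'(0)=1/4$ and $\ell'(\pm4)<1/50$,

$$1<Z_{u1}(\pi^\circ)<1+\Lambda_2/3,\qquad Z_{12}(\pi^\circ)=2\Lambda_2,\qquad Z_{22}(\pi^\circ)=1+\Lambda_2. \tag{9}$$

Also $Z_{u2}(\pi^0)<1<Z_{u1}(\pi^0)$. Hence $\pi^\circ,\pi^0\in\Pi_c(\varepsilon)$.

For every urgency weight, provider 2's index (2) on type 1 is at most $(1+\Lambda_2/(4h))(9h+23h)<1$, while provider 1's is at least $1$. This holds for every parameter in the $\varepsilon$-ball, and for every ridge estimate, whose coordinates lie in $[0,R_{ui}]$. It follows that $G_1^{\min}=8/\kappa$ and $r_{\rm safe}=3/4<r^*$. It also follows that $\pi_t\in\{\pi^\circ,\pi^0\}$ in Phase 2 while provider 1 is active. So (H2), and with it conditions (ii), (iii), and (v) of [8], holds with $C_{\rm safe}=0$.

As $N\to\infty$, each provider receives $(1/4+o(1))N$ requests of each type in round 1, with probability $1-o(1)$. All later estimation errors and confidence bonuses are then $o(1)$. Thus (H3) holds for large $N$.

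*Part 4: the trajectory.* First run the algorithm with departures switched off. Under both the uniform assignment and $\pi^\circ$, the law of large numbers gives $(\kappa G_{1,t},\kappa G_{2,t})\to(8,4)$ in probability. If all earlier rounds have these revenues up to $o(1)$, then both the indices (2) and the scores $Z_{t,ui}$ are within $o(1)$ of (9).

By induction over the finitely many rounds, the following holds with probability $1-o(1)$. In every round $t>m$, the algorithm plays $\pi^\circ$, and $\pi^\circ$ maximizes $Z_{t,ui}$ for both types. Moreover, neither provider's wealth ever falls below $B^*-1/\kappa$.

The real run agrees with this one until the first departure. By (1), on such a path a departure has probability at most

$$2Te^{1-\kappa B^*}=\frac{2eT}{T-m}\,\alpha^{801}\le\frac\delta4 .$$

So for large $N$, the real run has the same properties with probability at least $1-\delta$. Then $R(T)=0$. Each Phase-2 round has welfare $1-\Lambda_2/2$, and each Phase-1 round has welfare at most $1$. Hence $R_{\rm eco}(T)\ge(T-m)/200>4m$. $\square$

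*Another reading of the admissible set.* Display (20) of [8] can also be read as requiring $\pi$ to maximize $F(\pi)=\sum_{u,i}\pi_{ui}Z_{ui}(\pi)$. The instance satisfies (H1)–(H3) under that reading too. Since $\ell',|\ell''|\le1/4$, we have $\partial F/\partial p_1\le-1+82\Lambda_2<0$, and this sign persists throughout the parameter ball for small $\varepsilon$. So every maximizer has $p_1=0$. At $\theta^*$ and $p_1=0$,

$$F=2+\Lambda_2\big[16(2-p_2)\ell'(12-8p_2)+p_2\big(8\ell'(4p_2-4)-1\big)\big],$$

and both bracketed terms are largest at $p_2=1$. The maximizer is thus $\pi^\circ$, and again $G_1^{\min}=8/\kappa$.

## References

[1] Yasin Abbasi-Yadkori, Dávid Pál, and Csaba Szepesvári. 2011. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, Vol. 24. 2312–2320.

[2] Omer Ben-Porat and Rotem Torkan. 2023. Learning with exposure constraints in recommendation systems. arXiv:2302.01377.

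[3] Hans U. Gerber, Elias S. W. Shiu, and Hailiang Yang. 2012. The Omega model: from bankruptcy to occupation times in the red. *European Actuarial Journal* 2 (2012), 259–272.

[4] Bruce Hajek. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 3 (1982), 502–525.

[5] Daniel Huttenlocher, Hannah Li, Liang Lyu, Asuman Ozdaglar, and James Siderius. 2024. Matching of users and creators in two-sided markets with departures. arXiv:2401.00313.

[6] Pushpak Jagtap, Sadegh Soudjani, and Majid Zamani. 2018. Temporal logic verification of stochastic systems using barrier certificates. arXiv:1807.00064.

[7] Harold J. Kushner. 1967. *Stochastic Stability and Control*. Academic Press.

[8] Yumou Liu, Zhenzhe Zheng, Jiang Rong, Ling Yan, Fan Wu, and Guihai Chen. 2026. Joint incentive contract and assignment design for mobile networked platforms with endogenous supply. In *MobiHoc '26*. ACM. https://doi.org/10.1145/3842721.3849687

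[9] Martin Mladenov, Elliot Creager, Omer Ben-Porat, Kevin Swersky, Richard Zemel, and Craig Boutilier. 2020. Optimizing long-term social welfare in recommender systems: A constrained matching approach. In *Proceedings of the 37th International Conference on Machine Learning*.

[10] Jacob Steinhardt and Russ Tedrake. 2011. Finite-time regional verification of stochastic nonlinear systems. In *Robotics: Science and Systems VII*.

[11] Banghua Zhu, Sai Praneeth Karimireddy, Jiantao Jiao, and Michael I. Jordan. 2023. Online learning in a creator economy. arXiv:2305.11381.
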